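# The Worst-Case Rate of Least Squares in Gaussian Tensor Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Xiao (2021) state that the least squares estimator of a tensor autoregression converges in spectral norm at the rate $\sqrt{d/T}$, where $d=d_1\cdots d_K$ is the size of the tensor and $T$ is the length of the series. We determine the worst-case rate for uniformly stable Gaussian models with a well-conditioned error covariance and boundedly many lags and terms, when $K$ is fixed, $d\to\infty$ and $d/T\to0$. With $d_1\ge d_2\ge\cdots$, the rate is

$$\sqrt{\frac{d_1d_2}{T}}+d_1\sqrt{\frac{\omega}{T}}+\frac{d_1^{3/2}}{T},$$

where $\omega\in[0,1]$ bounds the departure of the errors from sphericity across the shorter modes. We prove the upper bound and give examples that attain it whenever it is bounded. For cubical tensors of order at least three, this improves $\sqrt{d/T}$ by a power of $d$. For elongated tensors it shows that the rate $\sqrt{d/T}$ can fail. In particular, there are two-term models for $N\times2$ matrices, with independent standard normal errors, in which correctly specified least squares is inconsistent when $N\ll T\ll N^{3/2}$, although the unrestricted vector autoregression is consistent.

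## 1 Introduction

Many time series are observed as arrays whose sides have very different lengths. For instance, a few indicators may be recorded every month for several hundred firms. A tensor autoregressive (TenAR) model describes such data through coefficient matrices that act on one mode at a time, and it has far fewer parameters than a vector autoregression (VAR). One would expect a correct TenAR model to be estimated at least as accurately as the VAR that contains it. In spectral norm, which controls the worst error over all linear forecasts, this turns out to depend on the shape of the array.

Multilinear regression for longitudinal arrays goes back to Hoff (2015). Chen, Xiao and Yang (2021) studied the matrix autoregression in fixed dimension. Li and Xiao (2021) introduced the TenAR model with several lags and several terms per lag. Their Theorem 3 gives the spectral norm rate $\sqrt{d/T}$ for the least squares estimator (LSE) when $d\log d/T\to0$, and it is still used as a benchmark (Ghosh, Chakraborty and Roy, 2026). Later error bounds concern related models with low-rank, hierarchical or sparse structure; see Wang, Zheng and Li (2021) and the preprints arXiv:2506.01658, arXiv:2512.00508 and arXiv:2612.32171. We know of no sharp spectral norm result for the LSE with unrestricted coefficient matrices.

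Two of the effects we find have known counterparts in matrix denoising. Cai and Zhang (2018) obtained separate sharp bounds for the two singular subspaces of an elongated matrix by centering its Gram matrix, and our proof adapts that idea. Zhang, Cai and Wu (2022) studied the bias that unequal noise variances cause in the singular value decomposition. The third effect is specific to time series. It is related to the incidental parameter biases of Neyman and Scott (1948) and Nickell (1981).

In this paper we find the worst-case rate of the LSE, without logarithmic factors, for uniformly stable Gaussian models with a well-conditioned error covariance and boundedly many lags and terms. We work in the regime $d/T\to0$ and allow every shape of tensor. The upper and lower bounds match whenever the rate is bounded. They show when the rate $\sqrt{d/T}$ can be improved, when it is sharp, and when it is false. The main tool is an expansion of the profile sum of squares that is valid as soon as $T$ exceeds a constant multiple of $d$.

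Section 2 describes the model and Section 3 the estimator. Section 4 states and interprets the results, and Section 5 concludes. The proofs are in the Appendix.

## 2 The Tensor Autoregressive Model

### 2.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The matrix $J_{ab}$ has a one in position $(a,b)$ and zeros elsewhere. Its size will be clear from the context.

The order $K\ge2$ is fixed, and the modes are numbered so that $d_1\ge\cdots\ge d_K\ge2$. Put $d=d_1\cdots d_K$ and $q=d/d_1$. The mode-1 unfolding of the observation at time $t$ is a $d_1\times q$ matrix, whose vectorization is $x_t$. We call its rows *units* and its columns *variables*. Variables 1 and 2 have mode-2 index 1 and 2, respectively, and all later indices equal to 1.

### 2.2 Model and assumptions

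The TenAR($p$) model with K-ranks $R_1,\dots,R_p$ is

$$x_t=\sum_{i=1}^p\Phi^{(i)}x_{t-i}+\varepsilon_t,\qquad \Phi^{(i)}=\sum_{r=1}^{R_i}A_K^{(ir)}\otimes\cdots\otimes A_1^{(ir)},\tag{1}$$

where $A_k^{(ir)}\in\mathbb R^{d_k\times d_k}$. We write $\Phi=(\Phi^{(1)},\dots,\Phi^{(p)})$ and observe $x_{1-p},\dots,x_T$ from the stationary solution. Fix constants $\bar R\ge2$ and $\kappa\ge2$.

**Assumption 1.** The model is causal, $p\le\bar R$ and $\sum_iR_i\le\bar R$. The errors are IID $N(0,\Sigma)$. The eigenvalues of $\Sigma$, and the singular values of $I-\sum_i\Phi^{(i)}z^i$ for $|z|=1$, lie in $[1/\kappa,\kappa]$.

Let $\bar\Sigma$ be the $q\times q$ covariance matrix of the errors of one unit, averaged over the $d_1$ units. Define

$$\omega(\Sigma)=\lambda_{\max}(\bar\Sigma)-\lambda_{\min}(\bar\Sigma).$$

This vanishes when $\Sigma=I$, and more generally when $\Sigma=I_q\otimes\Sigma_1$. We call $\Sigma$ *separable* if it has the form $\Sigma_K\otimes\cdots\otimes\Sigma_1$. Separability is not assumed.

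## 3 Estimation

The LSE minimizes

$$\sum_{t=1}^T\Big\|x_t-\sum_{i=1}^p\Phi^{(i)}x_{t-i}\Big\|^2\tag{2}$$

over coefficients of the form (1), with the given order and K-ranks. For $K\ge3$ this parameter set need not be closed (de Silva and Lim, 2008). We therefore call $\hat\Phi$ an LSE if it minimizes (2) over the closure of the parameter set. This includes every global minimizer of the original problem. Both our upper and our lower bounds hold for all such $\hat\Phi$ simultaneously.

For comparison, let $\check\Phi$ minimize (2) without restrictions. Under Assumption 1, $\|\check\Phi-\Phi\|=O_p(\sqrt{d/T})$ when $d/T\to0$. The standard argument is recalled after Lemma 1.

## 4 Asymptotics

### 4.1 Convergence rate of the LSE in the multi-term TenAR($p$) model

Define

$$r_T(\omega)=\sqrt{\frac{d_1d_2}{T}}+d_1\sqrt{\frac{\omega}{T}}+\frac{d_1^{3/2}}{T}.$$

**Theorem 1.** *There are constants $C_0,C$, depending only on $K,\bar R,\kappa$, with the following property. Suppose Assumption 1 holds, $T\ge C_0d$ and $1\le u\le d_1$. With probability at least $1-Ce^{-d_1}-Ce^{-u^2}$, an LSE exists and every LSE satisfies*

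$$\|\hat\Phi-\Phi\|\le C\Big\{r_T(\omega(\Sigma))+\sqrt{ud_1/T}\Big\}.$$

*In particular, the error is $O_p\{r_T(\omega(\Sigma))\}$ if $d\to\infty$ and $d/T\to0$.*

No identifiability condition is needed, and the fitted K-ranks may exceed the true ones. The proof is in Appendix C.1.

### 4.2 Lower bounds

We use three TenAR(1) models, each consisting of independent univariate series. In the Kronecker products below, the first factor is $q\times q$, the second is $d_1\times d_1$, and $0<\lambda\le1/4$.

**Example 1.** One term, $\Phi=\lambda J_{11}\otimes J_{11}$, with $\Sigma=I$.

**Example 2.** The same $\Phi$, with independent errors. Their variance is 1 where the mode-2 index is 1, and $1+\omega$ elsewhere. This $\Sigma$ is separable and $\omega(\Sigma)=\omega$.

**Example 3.** Two terms, $\Phi=\frac14J_{11}\otimes I_{d_1}+\lambda J_{22}\otimes J_{11}$, with $\Sigma=I$.

**Theorem 2.** *There are constants $c>0$ and $C_*\ge1$, depending only on $K$, with the following property. Let $d\to\infty$, $d/T\to0$ and $\omega=\omega_T\in[0,1]$. For all large $T$ one can choose $\lambda$ so that, with probability at least $1/2$, every LSE fitted with the true order and K-rank satisfies the bound below.*

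1. *In Example 1, if $d_1^3/T\le C_*d_1d_2$, then $\|\hat\Phi-\Phi\|\ge c\sqrt{d_1d_2/T}$.*
2. *In Example 2, if $\omega d_1^2\ge C_*(d_1d_2+d_1^3/T)$, then $\|\hat\Phi-\Phi\|\ge c\min\{1,d_1\sqrt{\omega/T}\}$.*
3. *In Example 3, if $d_1^3/T\ge C_*d_1d_2$, then $\|\hat\Phi-\Phi\|\ge c\min\{1,d_1^{3/2}/T\}$.*

*In every case, one of the examples has error at least $c\min\{1,r_T(\omega)\}$ with probability at least $1/2$. The same conclusions hold for arbitrarily small perturbations of the examples that are identified, satisfy Assumption 1 and have nonsingular coefficient matrices.*

The proof is in Appendix C.2. Together the two theorems give the following criteria.

**Corollary 1.** *Let $d\to\infty$, $d/T\to0$ and $\omega=\omega_T\in[0,1]$. Consider all sequences of models satisfying Assumption 1 and $\omega(\Sigma)\le\omega$.*

1. *The LSE is consistent in spectral norm along every such sequence if and only if $\omega d_1^2/T\to0$ and $d_1^{3/2}/T\to0$.*
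2. *Its error is $O_p(\sqrt{d/T})$ along every such sequence if and only if $\omega d_1^2+d_1^3/T=O(d)$.*

Some special cases are listed below. The worst-case rates are exact when they are bounded.

| Shape | Errors | Worst-case rate | Order of $\sqrt{d/T}$ |
|---|---|---|---|
| $N\times\cdots\times N$ | any $\omega\le1$ | $N/\sqrt T$ | $N^{K/2}/\sqrt T$ |
| $N\times2$ | $\omega=1$ | $N/\sqrt T$ | $\sqrt{N/T}$ |
| $N\times2$ | $\Sigma=I$ | $\sqrt{N/T}+N^{3/2}/T$ | $\sqrt{N/T}$ |

**Remark 1.** Take the shape $N\times2$ and $T\asymp N^{5/4}$. The perturbed versions of Example 2 with $\omega=1$ and of Example 3 satisfy the hypotheses of Theorem 3 of Li and Xiao (2021), but the LSE is inconsistent. The proof of that theorem bounds the quadratic part of (2) from below as though $\|\Psi\|_F^2\ge d\|\Psi\|^2$, whereas the reverse inequality holds. Their proof of model selection consistency uses the theorem only through the consequence $\|\hat\Phi-\Phi\|_F=O_p(d/\sqrt T)$. That consequence is valid under Assumption 1, as Appendix C.1 shows.

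**Remark 2.** If $\Sigma$ is known and separable, multiplying the data by $\Sigma^{-1/2}$ preserves the K-ranks. The conditional maximum likelihood estimator is then the LSE for the transformed data, so its worst-case rate is $r_T(0)$. Correct weighting therefore removes the second term of the rate and leaves the third.

### 4.3 Interpretations

Once the coefficient matrices of modes $2,\dots,K$ are fixed, (2) is a linear regression with a number of coefficients of order $d_1^2$. It absorbs an amount of noise of the same order. The LSE chooses the remaining matrices to maximize the sum of absorbed noise and explained signal. The term involving $\lambda$ explains about $T\lambda^2$, so it can be lost if the absorbed noise varies by more than this between candidate fits.

There are three sources of variation.

- Random fluctuation, maximized over the short modes, contributes $d_1d_2$.
- Directing the regression towards noisier variables contributes $\omega d_1^2$.
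- Serial dependence contributes $d_1^3/T$.

Example 3 shows how the last one arises. Suppose the second term is spent on regressing variable 2 on the lags of variable 1. These $d_1$ regressors are irrelevant but persistent, so they leave a negative autocorrelation of order $d_1/T$ in each residual series. A slight change in the first term then fits this artificial autocorrelation in all $d_1$ units. The sum of squares falls by a multiple of $d_1T(d_1/T)^2=d_1^3/T$. When $T\ll d_1^{3/2}$, this exceeds what a true coefficient of constant size can explain.

## 5 Conclusion

For the Gaussian models of Assumption 1 with $d/T\to0$, the worst-case error of least squares depends on the shape of the tensor only through its two longest sides. Least squares gains a power of $d$ over the unrestricted VAR rate for cubical tensors of order at least three. For elongated tensors it can be inconsistent while the VAR is consistent. This failure comes from the criterion, since any TenAR coefficient nearly closest to $\check\Phi$ in spectral norm retains the rate $\sqrt{d/T}$.

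Our examples contain a term of bounded Frobenius norm, and faster rates may hold when all terms are strong and well separated. We have not determined whether the term $d_1^{3/2}/T$ is needed for the one-term TenAR(1) model. Non-Gaussian errors, series shorter than $d$, and maximum likelihood with an estimated covariance also remain to be studied.

## Appendix A Notations and Basic Facts

Write

$$n=d_1,\qquad m=d_2,\qquad \nu=n^3/T,\qquad \varrho=\sqrt{d/T}.$$

We assume $T\ge C_0d$ throughout, and often use $\sqrt n+m\le2\sqrt{nm}\le2\varrho\sqrt T$. The constants $c,C$ depend only on $K,\bar R,\kappa$ and may change from line to line.

Let $z_t$ stack $x_{t-1},\dots,x_{t-p}$. Put $E=(\varepsilon_1,\dots,\varepsilon_T)$, $Z=(z_1,\dots,z_T)$, and

$$G=\frac{EZ^\top}{\sqrt T},\quad \hat\Gamma=\frac{ZZ^\top}{T},\quad \Gamma=\mathbb E\hat\Gamma,\quad \Delta=\hat\Gamma-\Gamma,\quad \Theta=\sqrt T\Phi,\quad \hat\Theta=\sqrt T\hat\Phi.$$

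For $B\in\mathbb R^{q\times pq}$, define the $n\times n$ matrix $G_B$ by $\langle G_B,A\rangle=\langle G,B\otimes A\rangle$ for all $A$.

### A.1 The parameter set as a union of subspaces

For a subspace $S\subset\mathbb R^{q\times pq}$ with orthogonal projection $P_S$, let

$$V_S=\operatorname{span}\{B\otimes A:B\in S,\ A\in\mathbb R^{n\times n}\},\qquad \delta(S,S')=\|P_S-P_{S'}\|.$$

Let $\mathfrak S_j$ be the family of subspaces contained in some $\mathbb R^{1\times p}\otimes F_K\otimes\cdots\otimes F_2$, where each $F_k\subset\mathbb R^{d_k\times d_k}$ has dimension at most $j$. We use only $j\le6\bar R$. The family is compact and its members have dimension at most $C$. The sum of a member of $\mathfrak S_j$ and a member of $\mathfrak S_{j'}$ belongs to $\mathfrak S_{j+j'}$.

The projection onto a member is a Lipschitz function of orthonormal bases of the $F_k$ and of one orthonormal frame of bounded size. Hence $\mathfrak S_j$ has an $\eta$-net of size $(C/\eta)^{Cm^2}$ for $0<\eta\le1$.

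Consider the subspaces $S_1\times\cdots\times S_p$ in which $S_i\subset\mathbb R^{q\times q}$ has dimension $\min(R_i,q^2)$ and is spanned by products $A_K\otimes\cdots\otimes A_2$. The parameter set of (1) is the union of the corresponding $V_S$. Let $\mathfrak F\subset\mathfrak S_{\bar R}$ be the closure of this family. By compactness, the closure of the parameter set is $\bigcup_{S\in\mathfrak F}V_S$.

All members of $\mathfrak F$ have the same dimension $s\le\bar R$. Choose $S_0,\hat S\in\mathfrak F$ with $\Theta\in V_{S_0}$ and $\hat\Theta\in V_{\hat S}$.

### A.2 The profile sum of squares

For a $d\times pd$ matrix $\Psi$, let $\Psi_{[i]}\in\mathcal H=\mathbb R^{q\times pd}$ consist of the rows belonging to unit $i$. Then $\Psi\in V_S$ if and only if every block $\Psi_{[i]}$ lies in $W_S=S\otimes\mathbb R^{1\times n}$. Define

$$\|\Psi\|_\flat=\max_{\|v\|=1}\Big\|\sum_iv_i\Psi_{[i]}\Big\|_F.$$

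We have

$$|\langle\Psi,B\otimes A\rangle|\le\|\Psi\|_\flat\|B\|_F\|A\|_*,\qquad \|\Psi\|\le\dim(S)\,\|\Psi\|_\flat\quad\text{for }\Psi\in V_S.\tag{3}$$

The first inequality is immediate for $A$ of rank one, and follows in general from the singular value decomposition. For the second, write $\Psi=\sum_lB_l\otimes A_l$ with orthonormal $B_l$. The first inequality then gives $\|A_l\|\le\|\Psi\|_\flat$.

Sans-serif letters denote operators on $\mathcal H$. They act on $\Psi$ block by block, and increase $\|\Psi\|_F$ and $\|\Psi\|_\flat$ by at most their operator norm. Let $\mathsf H,\hat{\mathsf H},\mathsf D$ be right multiplication by $\Gamma,\hat\Gamma,\Delta$, and let $\mathsf P_S$ project onto $W_S$. Define

$$\mathsf M_S=\mathsf P_S(\mathsf P_S\mathsf H\mathsf P_S+\mathsf I-\mathsf P_S)^{-1}\mathsf P_S,\tag{4}$$

and define $\hat{\mathsf M}_S$ in the same way from $\hat{\mathsf H}$.

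Suppose the eigenvalues of $\Gamma$ and $\hat\Gamma$ lie in $[c,C]$. By (4), these two operators and their first two derivatives with respect to $P_S$ are bounded by $C$. They satisfy

$$\hat{\mathsf M}_S-\mathsf M_S=-\hat{\mathsf M}_S\mathsf D\mathsf M_S=-\mathsf M_S\mathsf D\mathsf M_S+\mathsf M_S\mathsf D\hat{\mathsf M}_S\mathsf D\mathsf M_S.\tag{5}$$

Put $\|\Psi\|_T^2=\langle\Psi,\hat{\mathsf H}\Psi\rangle$ and

$$N_S=\hat{\mathsf M}_SG,\qquad Q_S=\langle G,N_S\rangle,\qquad \mathsf U_S=\mathsf I-\hat{\mathsf M}_S\hat{\mathsf H}.$$

Thus $N_S$ is the fit to the noise, $Q_S$ is the absorbed noise, and $\mathsf U_S\Psi$ is the residual from projecting $\Psi$ onto $V_S$ in the norm $\|\cdot\|_T$. Since $\mathsf U_S\mathsf P_S=0$ and $(\mathsf I-\mathsf P_S)\mathsf U_S=\mathsf I-\mathsf P_S$,

$$\|(\mathsf I-\mathsf P_S)\Psi\|_F\le\|\mathsf U_S\Psi\|_F\le C\|(\mathsf I-\mathsf P_S)\Psi\|_F.\tag{6}$$

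At the candidate $\Psi/\sqrt T$, the criterion (2) equals $\|E\|_F^2+\|\Theta-\Psi\|_T^2+2\langle G,\Theta-\Psi\rangle$. Its minimum over $V_S$ is $\|E\|_F^2+L(S)$, where

$$L(S)=\|\mathsf U_S\Theta\|_T^2+2\langle G,\mathsf U_S\Theta\rangle-Q_S.\tag{7}$$

Therefore an LSE exists, $\hat S$ minimizes $L$ over $\mathfrak F$, and

$$L(S_0)=-Q_{S_0},\qquad \Theta-\hat\Theta=\mathsf U_{\hat S}\Theta-N_{\hat S}.\tag{8}$$

### A.3 Probability bounds

The eigenvalues of the covariance matrix of the whole sample lie between the extreme eigenvalues of $2\pi$ times the spectral density (Basu and Michailidis, 2015, Proposition 2.3). They therefore lie in $[\kappa^{-3},\kappa^3]$, and so do those of $\Gamma$. It follows that $E$ and $Z$ are linear functions of a standard Gaussian vector $\xi$, with $\|E\|_F+\|Z\|_F\le C\|\xi\|$.

For deterministic $\Psi$ and $f,f'\in\mathcal H$ of unit Frobenius norm, each of $\sqrt T\langle G,\Psi\rangle$ and $T\langle f,\mathsf Df'\rangle$ is consequently a centered quadratic form

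$$\xi^\top M\xi-\operatorname{tr}M,\qquad M=M^\top,\quad\|M\|\le C,\quad\|M\|_F\le C\sqrt T.\tag{9}$$

We use three standard facts; see Vershynin (2018, Section 4.4 and Theorems 5.2.2, 6.2.1 and 8.1.6).

* **Hanson–Wright inequality.** A variable of the form (9) exceeds $C(\sqrt{Tx}+x)$ in absolute value with probability at most $2e^{-x}$.
* **Nets.** The maximum of a multilinear form over boundedly many unit spheres, of total dimension $D$, is at most twice its maximum over a fixed set of $e^{CD}$ points.
* **Chaining.** Let an index set of bounded diameter have $\eta$-nets of size $(C/\eta)^{Cm^2}$. Suppose each function $g_a$ is $\Lambda$-Lipschitz and each $g_a-g_{a'}$ is $\Lambda\operatorname{dist}(a,a')$-Lipschitz. Then $\sup_a|g_a(\xi)-\mathbb Eg_a(\xi)|\le C\Lambda(m+u)$ with probability at least $1-Ce^{-u^2}$.

For a fixed $S$ of bounded dimension, $W_S$ has dimension at most $Cn$. The first two facts give, for every fixed $k$,

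$$\mathbb E\|\mathsf P_SG\|_\flat^{2k}\le C_kn^k,\qquad \mathbb E\|\mathsf P_S\mathsf D\mathsf P_S\|^{2k}\le C_k(n/T)^k.\tag{10}$$

Note also that $\|\mathsf P_SG\|_F^2\le n\|\mathsf P_SG\|_\flat^2$.

**Lemma 1.** *There is an event $\mathcal G$ of probability at least $1-Ce^{-n}$ on which $\|E\|+\|Z\|\le C\sqrt T$ and, for all $S\in\mathfrak S_{6\bar R}$,*

$$\|\Delta\|\le C\varrho,\qquad \|\mathsf P_SG\|_F\le Cn,\qquad \|\mathsf P_SG\|_\flat\le C(\sqrt n+m).\tag{11}$$

*Proof.* The bounds on $\Delta$, $E$ and $Z$ follow from the Hanson–Wright inequality with $x=Cd$ and a net.

For fixed $\Psi$ with $\|\Psi\|_F=1$, successive conditioning on the past shows that $\exp\{a\langle G,\Psi\rangle-a^2\kappa\|\Psi\|_T^2/2\}$ has mean at most one for every real $a$. Hence

$$P\big(|\langle G,\Psi\rangle|>C\sqrt x,\ \|\Delta\|\le C\varrho\big)\le2e^{-x}.$$

Apply this, with a net, to $\Psi=B\otimes A_1$, where $B=w^\top\otimes A_K\otimes\cdots\otimes A_2$, $w\in\mathbb R^p$, and all factors have unit norm. The total dimension is at most $Cn^2$. It is at most $C(n+m^2)$ if $A_1$ has rank one. Thus $\|G_B\|_F\le Cn$ and $\|G_B\|\le C(\sqrt n+m)$ for all such $B$, with the required probability. Every member of $\mathfrak S_{6\bar R}$ lies in the span of boundedly many orthonormal $B$ of this form, which gives (11). ∎

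We take $C_0$ large enough that (11) implies $\|\Delta\|\le\kappa^{-3}/2$. The same net argument gives $\|G\|=O_p(\sqrt d)$. Since $\check\Phi-\Phi=G\hat\Gamma^{-1}/\sqrt T$, this proves the rate stated for $\check\Phi$ in Section 3.

## Appendix B Expansion of the Profile Sum of Squares

Put $Q_S^0=\langle G,\mathsf M_SG\rangle$ and $\mu(S)=\mathbb EQ^0_S$. Let $f_1,\dots,f_{n\dim S}$ be a basis of $W_S$ that is orthonormal for $\langle f,\mathsf Hf'\rangle$. Then $Q_S^0=\sum_{i,a}\langle G_{[i]},f_a\rangle^2$, and each inner product is a sum of martingale differences. Hence

$$\mu(S)=n\sum_a\operatorname{tr}(\bar\Sigma f_a\Gamma f_a^\top).\tag{12}$$

Each $f_a\Gamma f_a^\top$ is positive semidefinite with trace one. It follows that

$$|\mu(S)-\mu(S')|\le s\,\omega(\Sigma)\,n^2\qquad\text{for }S,S'\in\mathfrak F.\tag{13}$$

Let $\mathcal B$ be the set of $B$ with $\|B\|_F=1$ and $\operatorname{span}B\in\mathfrak S_{2\bar R}$. Fix a deterministic $n\times n$ matrix $A$ with $\|A\|_F=1$, and put

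$$\ell(S,B)=\langle G,\mathsf U_S(B\otimes A)\rangle.$$

**Lemma 2.** *There are deterministic functions $b(S)$ and $\beta(S,B)$, for $S\in\mathfrak S_{2\bar R}$ and $B\in\mathcal B$, with the following properties.*

*(i) For $u\ge1$, with probability at least $1-Ce^{-n}-Ce^{-u^2}$, the event $\mathcal G$ occurs and, for all $S$ and $B$,*

$$\begin{aligned}|Q_S^0-\mu(S)|&\le Cn(m+u),\\ |Q_S-Q_S^0-b(S)|&\le C+C\varrho n(m+u),\\ |\ell(S,B)-\beta(S,B)|&\le C(m+u).\end{aligned}$$

*(ii) $|b(S)|\le C\nu$ and $|b(S)-b(S')|\le C\nu\,\delta(S,S')$. If the unit sphere of a linear space is contained in $\mathcal B$, then $b(\operatorname{span}B)$ is smooth on that sphere, and its second derivative along great circles is bounded by $C\nu$.*

*(iii) $|\beta(S,B)|\le C\|A\|_*n/\sqrt T$ and $|\beta(S,B)-\beta(S',B)|\le C\delta(S,S')\|A\|_*n/\sqrt T$.*

*(iv) $|\mu(S)+b(S)-\mathbb E(Q_S1_{\mathcal G})|\le C$ and $|\beta(S,B)-\mathbb E\{\ell(S,B)1_{\mathcal G}\}|\le C$.*

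*Proof.* **Step 1: truncation.** The map $\xi\mapsto(G,\sqrt T\Delta)$ is $C$-Lipschitz on $\mathcal G$ in Frobenius norm, because $\|E\|$ and $\|Z\|$ are at most $C\sqrt T$ there. By Kirszbraun's theorem, it extends to the whole space with the same Lipschitz constant. Compose the extension with the nearest-point projection onto the closed convex set $\mathcal K$ defined by (11) and the symmetry of $\Delta$.

The resulting map is $C$-Lipschitz, takes values in $\mathcal K$, and agrees with the original map on $\mathcal G$. We write $\tilde{\mathbb E}$ for expectations computed with this truncated version of $(G,\Delta)$.

**Step 2: fluctuations.** On $\mathcal K$, (3) and (11) give $\|N_S\|_F\le Cn$ and $\|N_S\|\le C\varrho\sqrt T$. The same bounds, multiplied by $\delta(S,S')$, hold for

$$N_S-N_{S'}=(\hat{\mathsf M}_S-\hat{\mathsf M}_{S'})\mathsf P_{S+S'}G\in V_{S+S'}.$$

Differentiation gives the following gradients, up to symmetrization in the third column.

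| Function | Gradient in $G$ | Gradient in $\sqrt T\Delta$ | Frobenius bound |
|---|---|---|---|
| $Q_S^0$ | $2\mathsf M_SG$ | $0$ | $Cn$ |
| $Q_S-Q_S^0$ | $-2\hat{\mathsf M}_S\mathsf D\mathsf M_SG$ | $-N_S^\top N_S/\sqrt T$ | $C\varrho n$ |
| $\ell(S,B)$ | $\mathsf U_S(B\otimes A)$ | $-N_S^\top\{\mathsf U_S(B\otimes A)\}/\sqrt T$ | $C$ |

By changing one factor at a time, we see that the difference of the gradients at two indices obeys the same bound multiplied by $\delta(S,S')$. In the last row the multiplier is $\delta(S,S')+\|B-B'\|_F$.

Since $\mathcal K$ is convex, these are Lipschitz bounds. Chaining gives the inequalities of (i), with each function centered at its $\tilde{\mathbb E}$-expectation.

**Step 3: expectations.** Fix $S,S',B$, and let $\mathsf P$ correspond to $S+S'+\operatorname{span}B\in\mathfrak S_{6\bar R}$. In every expression below, $G$ can be replaced by $\mathsf PG$ and $\mathsf D$ by $\mathsf{PDP}$.

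By (10), (11) and $P(\mathcal G^c)\le Ce^{-n}$, truncation changes the expectations of $Q_S^0$ and $\langle G,\mathsf M_S\mathsf D\mathsf M_SG\rangle$ by at most $C$. The bounds (10) also remain true after truncation. For the second bound, note that $\varrho^2\le n^K/T$.

Define

$$b(S)=-\mathbb E\langle G,\mathsf M_S\mathsf D\mathsf M_SG\rangle+\tilde{\mathbb E}\langle G,\mathsf M_S\mathsf D\hat{\mathsf M}_S\mathsf D\mathsf M_SG\rangle.$$

By (5), $|\tilde{\mathbb E}(Q_S-Q_S^0)-b(S)|\le C$.

Let $\mathsf L,\mathsf L'$ be deterministic self-adjoint operators supported on the range of $\mathsf P$. Expanding them in their eigenvectors writes $\langle G,\mathsf L\mathsf D\mathsf L'G\rangle$ as a combination of at most $Cn^3$ products

$$\langle G_{[i]},f\rangle\,\langle f,\mathsf Df'\rangle\,\langle f',G_{[i]}\rangle,$$

with coefficients bounded by $\|\mathsf L\|\|\mathsf L'\|$. The product of three variables of the form (9) has mean $8\operatorname{tr}(M_1M_2M_3)=O(T)$. Each displayed product therefore has mean $O(1/T)$, and

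$$|\mathbb E\langle G,\mathsf L\mathsf D\mathsf L'G\rangle|\le C\nu\|\mathsf L\|\|\mathsf L'\|.$$

The second term of $b(S)$ is bounded by $C\tilde{\mathbb E}(\|\mathsf PG\|_F^2\|\mathsf{PDP}\|^2)\le Cn^2\cdot n/T=C\nu$. Thus $|b(S)|\le C\nu$. Both terms are multilinear in the operators $\mathsf M_S$ and $\hat{\mathsf M}_S$. The same estimates therefore apply to their differences and derivatives, which are controlled by (4). This proves (ii).

Finally, let $\Xi=(\mathsf I-\mathsf M_S\mathsf H)(B\otimes A)$, which is deterministic. By (5),

$$\ell(S,B)=\langle G,\Xi\rangle-\langle G,\hat{\mathsf M}_S\mathsf D\,\Xi\rangle.$$

The first term has mean zero, and its mean after truncation is $O(1)$. Define $\beta(S,B)=-\tilde{\mathbb E}\langle G,\hat{\mathsf M}_S\mathsf D\,\Xi\rangle$. Moving the operators onto $G$ and using (3), we bound the integrand by $C\|A\|_*\|\mathsf PG\|_\flat\|\mathsf{PDP}\|$. Its increment in $S$ obeys the same bound multiplied by $\delta(S,S')$. Now (10) gives (iii).

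These estimates replace the centerings of Step 2 by those stated in (i). They also give (iv), because the truncated $Q_S$ and $\ell$ are bounded by $Cn^2$. ∎

## Appendix C Proof of the Theorems

### C.1 Proof of Theorem 1

Write $\Theta=\sum_rB_r\otimes A_r$ with $B_r\in S_0$ and at most $s$ deterministic orthonormal matrices $A_r$. Work on the event where Lemma 2(i) holds for each $A_r$.

For $S\in\mathfrak F$, put $B_r^\perp=(I-P_S)B_r\in S+S_0$. Then $\mathsf U_S\Theta=\sum_r\mathsf U_S(B_r^\perp\otimes A_r)$, and $\sum_r\|B_r^\perp\|_F^2\le\|\mathsf U_S\Theta\|_F^2$ by (6). Since $\|A_r\|_*\le\sqrt n$, Lemma 2 gives

$$|\langle G,\mathsf U_S\Theta\rangle|\le C(m+u+\sqrt\nu)\,\|\mathsf U_S\Theta\|_F.$$

Put $\rho^2=n(m+u)+\omega(\Sigma)n^2+\nu$. Lemma 2 and (13) give $Q_S-Q_{S_0}\le C\rho^2$. Also $m+u+\sqrt\nu\le C\rho$, because $m,u\le n$.

The inequality $L(\hat S)\le L(S_0)$ now yields $c\|\mathsf U_{\hat S}\Theta\|_F^2\le C\rho\|\mathsf U_{\hat S}\Theta\|_F+C\rho^2$. Hence

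$$\|\mathsf U_{\hat S}\Theta\|_F\le C\rho.\tag{14}$$

By (3) and (11), $\|N_{\hat S}\|\le C(\sqrt n+m)\le C\rho$. So (8) gives $\|\hat\Theta-\Theta\|\le C\rho$, which is the theorem. ∎

Since $\rho\le Cn$ and $\|N_{\hat S}\|_F\le Cn$, the argument also gives $\|\hat\Phi-\Phi\|_F\le Cd_1/\sqrt T$, as used in Remark 1.

### C.2 Proof of Theorem 2

The examples satisfy Assumption 1 with $\bar R=\kappa=2$. Put $\theta=\sqrt T\lambda$ and

$$\zeta=m+n/\sqrt T\le2\sqrt{nm}.$$

Fix the constant $u$ so that the event of Lemma 2(i) has probability at least $0.99$ for large $n$. Each case below uses fewer than ten events of probability at least $0.99$, and we work on their intersection.

**A bound common to Examples 1 and 2.** Here $\Theta=\theta J$ with $J=J_{11}\otimes J_{11}$, and $S_0=\operatorname{span}J_{11}$. Lemma 2 with $A=J_{11}$ gives $|\langle G,\mathsf U_SJ\rangle|\le C\zeta$. Hence

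$$|L(S)+Q_S|\le C(\theta^2+\theta\zeta)\qquad\text{for }S\in\mathfrak F.\tag{15}$$

By Chebyshev's inequality we may assume $|\langle G,J\rangle|\le C$. From (8),

$$\langle\Theta-\hat\Theta,\hat{\mathsf H}J\rangle=\theta\|\mathsf U_{\hat S}J\|_T^2-\langle G,J\rangle+\langle G,\mathsf U_{\hat S}J\rangle.$$

The matrix $\hat{\mathsf H}J=J\hat\Gamma$ has rank one and bounded norm. By (6), $\|\mathsf U_{\hat S}J\|_F\ge\delta(\hat S,S_0)$. Therefore

$$\|\hat\Theta-\Theta\|\ge c\,\theta\,\delta(\hat S,S_0)^2-C\zeta.\tag{16}$$

**Example 1 when $m\le\gamma n$.** The small constant $\gamma$ is chosen last. Constants in this case may depend on $C_*$, which is fixed by the arguments for Examples 2 and 3. Take $\theta=c_1\sqrt{nm}$, so that $\lambda\to0$.

For $B\in\mathcal B$, the compression of $\mathsf H$ to $W_{\operatorname{span}B}$ differs from the identity by an operator of rank at most one and norm at most $2\lambda^2$. Hence, by (11),

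$$\big|Q^0_{\operatorname{span}B}-\|G_B\|_F^2\big|\le2\lambda^2\|G_B\|^2=o(nm).$$

Put $w(B)=\|G_B\|_F^2-n^2\|B\|_F^2$ and $g(B)=w(B)+b(\operatorname{span}B)$. Since $\mu(\operatorname{span}B)=n^2$, Lemma 2 gives, uniformly on $\mathcal B$,

$$|w(B)|\le Cnm,\qquad Q_{\operatorname{span}B}=n^2+g(B)+o(nm).$$

The function $w$ is a quadratic form, and $\nu\le C_*nm$. So the first two derivatives of $g$ are bounded by $Cnm$ along the unit circle of any plane spanned by two Kronecker products.

We next show that the gradient of $g$ at $J_{11}$ is large. Split the first $m$ variables into $\mathcal I_1=\{1,\dots,\lceil m/2\rceil\}$ and the remainder $\mathcal I_2$. Let $\mathcal L$ be the space of $q\times q$ matrices supported on $\mathcal I_2\times\mathcal I_1$. Its dimension is at least $m^2/5$. Every element of $\mathbb RJ_{11}+\mathcal L$ is a Kronecker product over modes $2,\dots,K$.

The derivative of $g$ at $J_{11}$ in a direction $\dot B\in\mathcal L$ is

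$$2\langle G,\dot B\otimes G_{J_{11}}\rangle+\text{a deterministic linear function of }\dot B.$$

Condition on the variables in $\mathcal I_1$. They determine $G_{J_{11}}$ and are independent of the errors of the variables in $\mathcal I_2$. The gradient is therefore conditionally Gaussian, with variance $4\|\dot B\otimes G_{J_{11}}\|_T^2$ in direction $\dot B$.

The event that this variance is at least $n^2\|\dot B\|_F^2$ for all $\dot B$ is determined by the conditioning variables. It contains our working event when $\gamma$ is small and $T$ is large, because $\|G_{J_{11}}\|_F^2\ge n^2-Cnm$ and $\|\hat\Gamma-I\|\to0$ there.

A Gaussian vector in $\mathbb R^k$ with covariance at least $n^2I$ has norm below $an\sqrt k$ with probability at most $(a\sqrt e)^k$, whatever its mean. This follows by bounding its density. We may thus assume that the gradient has norm at least $cnm$.

A small fixed step along the gradient now produces $S_1\in\mathfrak F$ with $Q_{S_1}\ge Q_{S_0}+c_0nm$, for a constant $c_0>0$. On the other hand, if $S\in\mathfrak F$ and $\delta(S,S_0)\le\eta$, then $Q_S\le Q_{S_0}+C\eta nm+o(nm)$.

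Choose $\eta$ and $c_1$ small. By (15), every such $S$ has $L(S)>L(S_1)$, so $\delta(\hat S,S_0)>\eta$. Since $\zeta\le\{\sqrt\gamma+o(1)\}\sqrt{nm}$, (16) gives $\|\hat\Theta-\Theta\|\ge c\sqrt{nm}$ for small $\gamma$.

**Example 1 when $m>\gamma n$.** Take $\theta=\sqrt{nm}/3$, which is of order $n$. Let $\mathcal X$ be the set of products $A_K\otimes\cdots\otimes A_1$ of unit Frobenius norm.

We first couple $G$ with a standard Gaussian matrix. Put $G^*=T^{-1/2}\sum_{t=1}^T\varepsilon_t\varepsilon_{t-1}^\top$. Then $\mathbb E\|G-G^*\|_F^2\le C\lambda^2d=o(n^2)$.

Given the errors at odd times, $G^*$ is centered Gaussian. The conditional variance of $\langle G^*,\Psi\rangle$ is

$$\frac1T\sum_{0\le t\le T,\ t\text{ even}}\|\Psi\varepsilon_{t-1}+\Psi^\top\varepsilon_{t+1}\|^2,$$

where $\varepsilon_{-1}$ and $\varepsilon_{T+1}$ are read as zero. Let $v_t$ stack $\varepsilon_{t-1}$ and $\varepsilon_{t+1}$. The Hanson–Wright inequality and a net give $\|T^{-1}\sum_{t\text{ even}}v_tv_t^\top-I/2\|=O_p(\varrho)$. The conditional covariance operator $\mathcal C$ of $G^*$ therefore satisfies $\|\mathcal C-I\|=o_p(1)$.

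Enlarging the probability space if necessary, write $G^*=\mathcal C^{1/2}G_0$, where $G_0$ has IID standard normal entries and is independent of $\mathcal C$. A net on $\mathcal X$ gives

$$\max_{X\in\mathcal X}|\langle G-G_0,X\rangle|=o_p(n).$$

Define $h(\vartheta)=\max_{X\in\mathcal X}\langle\vartheta J+G_0,X\rangle$. Then $\mathbb Eh(0)\le Cn$, and

$$h(\vartheta)^2=\max_{\Psi\in\mathbb R\mathcal X}\big\{2\langle\vartheta J+G_0,\Psi\rangle-\|\Psi\|_F^2\big\}.$$

The LSE maximizes $2\langle\theta J\hat\Gamma+G,\Psi\rangle-\|\Psi\|_T^2$ over the same set. At $\vartheta=\theta$, the maximizers of both objectives have norm $O_p(n)$, and on that scale the objectives differ by $o_p(n^2)$. Evaluating the objective for $\vartheta=2\theta$ at $\hat\Theta$ gives

$$h(2\theta)^2\ge h(\theta)^2+2\theta\langle J,\hat\Theta\rangle-o_p(n^2).\tag{17}$$

We finish with a second moment argument in the manner of Montanari, Reichman and Zeitouni (2015). By orthogonal invariance in each factor $\mathbb R^{d_k\times d_k}$, the law of $h(\vartheta)$ is unchanged if $J$ is replaced by any member of $\mathcal X$. Replace its mode-1 and mode-2 factors by independent normalized matrices of random signs.

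The likelihood ratio of the resulting mixture with respect to pure noise has second moment

$$\mathbb E\exp(\vartheta^2\rho_1\rho_2)\le\mathbb E\exp\Big(\frac{\vartheta^4\rho_2^2}{2n^2}\Big)\le\Big(1-\frac{\vartheta^4}{n^2m^2}\Big)^{-1/2},$$

where $\rho_1$ and $\rho_2$ are independent averages of $n^2$ and $m^2$ random signs. This is at most 2 for $0\le\vartheta\le2\theta$.

Gaussian concentration under pure noise and the Cauchy–Schwarz inequality now show that both $h(\theta)$ and $h(2\theta)$ equal $\mathbb Eh(0)+O_p(1)$. By (17), $\langle J,\hat\Theta\rangle\le o_p(n)$. Hence $\|\hat\Theta-\Theta\|\ge\theta-o_p(n)$, which completes part 1.

**Example 2.** Take $\theta^2=c_1\min(\omega n^2,T)$. Here $I\preceq\Gamma\preceq2I$ and $\bar\Sigma=I+\omega P$, where $P$ projects onto the variables whose mode-2 index is not 1.

For $S=\operatorname{span}B$ with $\|B\|_F=1$, (12) gives

$$\mu(S)\le n^2(1+2\omega\|PB\|_F^2)\le n^2\{1+2\omega\,\delta(S,S_0)^2\}.$$

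For $S_1=\operatorname{span}J_{22}$ it gives $\mu(S_1)=n^2(1+\omega)$. If $S\in\mathfrak F$ and $\delta(S,S_0)\le1/2$, then Lemma 2 and (15) imply

$$L(S)-L(S_1)\ge\tfrac12\omega n^2-C(nm+\nu+\theta^2).$$

This is positive when $c_1$ is small and $C_*$ is large. Thus $\delta(\hat S,S_0)>1/2$, and (16) gives $\|\hat\Theta-\Theta\|\ge c\theta-C\sqrt{nm}$. Since $\omega n^2\ge C_*nm$ and $T/(nm)\to\infty$, part 2 follows for large $C_*$.

**Example 3.** Take $\theta^2=c_1\min(\nu,T)$. Now $\Theta=\Theta_1+\theta J$, where

$$\Theta_1=\tfrac14\sqrt T\,J_{11}\otimes I,\qquad J=J_{22}\otimes J_{11},\qquad S_0=\operatorname{span}(J_{11},J_{22}).$$

We apply Lemma 2 with $A=J_{11}$ and with $A=I/\sqrt n$. The hypothesis $\nu\ge C_*nm$ implies $d\le T\le n^2$.

For variable $a$, let $Y_a,X_a,E_a$ be the $n\times T$ matrices of current values, lagged values and errors. Let $\Pi_a$ be the projection of $\mathbb R^T$ onto the row space of $X_a$. Different variables are independent.

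*Step 1: the noise absorbed by the correct second term.* We claim that

$$\|E_2\Pi_2\|_F^2\le n^2+Cnm.\tag{18}$$

Let $X^0$ be the matrix of lagged errors of variable 2, and let $\Pi$ project onto its row space. The matrices $X^0$ and $X_2$ differ only in their first row. Comparing both projections with the projection onto the common rows gives

$$\|E_2\Pi_2\|_F^2\le\|E_2\Pi\|_F^2+\|E_2\Pi_2\|^2.$$

On $\mathcal G$, the last term is at most $C\|G_{J_{22}}\|^2\le Cnm$.

The matrix $X^0$ is standard Gaussian, so $\Pi$ is orthogonally invariant and $\mathbb E(X^{0\top}X^0\mid\Pi)=T\Pi$. The first $T-1$ columns of $E_2$ are the last $T-1$ columns of $X^0$, and its last column is independent of $X^0$. Therefore

$$\mathbb E\|E_2\Pi\|_F^2=T\sum_{t,t'<T}\mathbb E(\Pi_{tt'}\Pi_{t+1,t'+1})+\frac{n^2}{T}.$$

Terms with $t\ne t'$ vanish, as one sees by changing the sign of coordinate $\min(t,t')$. The diagonal entries of $\Pi$ are exchangeable and sum to $n$, so $\mathbb E(\Pi_{tt}\Pi_{t+1,t+1})\le(n/T)^2$. Hence $\mathbb E\|E_2\Pi\|_F^2\le n^2$.

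Since $\|E_2\Pi_2\|_F^2=Q_{\operatorname{span}J_{22}}$, parts (i) and (iv) of Lemma 2 give (18).

*Step 2: a better fit with the wrong second term.* Let $\hat A=Y_1X_1^\top(X_1X_1^\top)^{-1}$. On $\mathcal G$, $\|\hat A-I/4\|\le C\varrho$. For $0<\tau\le1$, consider the two-term candidate

$$(J_{11}-\tau J_{22})\otimes\hat A+J_{21}\otimes A',$$

with $A'$ chosen by least squares. Its residuals agree with those of the best fit in $V_{S_0}$, except for variable 2. Put $A_\tau=\lambda J_{11}+\tau\hat A$. The sum of squares of the candidate, minus that of the best fit in $V_{S_0}$, is

$$\|E_2\Pi_2\|_F^2-\|E_2\Pi_1\|_F^2+2\operatorname{tr}\{A_\tau X_2(I-\Pi_1)E_2^\top\}+\|A_\tau X_2(I-\Pi_1)\|_F^2.\tag{19}$$

The variable $\|E_2\Pi_1\|_F^2$ is $\chi^2$ with $n^2$ degrees of freedom. By (18), we may assume that the first two terms of (19) total at most $Cnm$. The last term is at most $CT\|A_\tau\|_F^2\le C(\theta^2+\tau^2nT)$.

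Given variable 1, the trace in (19) is a Gaussian quadratic form with standard deviation at most $C\sqrt T\|A_\tau\|_F$. Let $\Omega_i[t,t']=\mathbb E(E_2[i,t]X_2[i,t'])$. Each $\Omega_i$ is strictly triangular with norm at most 2. The conditional mean of the trace is therefore

$$\sum_iA_\tau[i,i]\operatorname{tr}\{(I-\Pi_1)\Omega_i\}=-\sum_iA_\tau[i,i]\operatorname{tr}(\Pi_1\Omega_i).$$

The term $i=1$ is $O(n)$. For $i\ge2$, $\Omega_i$ is the shift matrix $\Omega[t,t']=1\{t'=t+1\}$. The matrices $X_1\Omega X_1^\top$ and $X_1Y_1^\top$ differ by a rank-one matrix of norm at most $CT$. Thus

$$\operatorname{tr}(\Pi_1\Omega)=\operatorname{tr}\hat A+O(1)=n\{1/4+o(1)\},$$

and the conditional mean is $-\tau n^2\{1/16+o(1)\}+O(n)$.

By Chebyshev's inequality, we may therefore bound (19) by $-\tau n^2/10+C(\tau^2nT+\theta^2+nm)$. Taking $\tau$ to be a small multiple of $n/T$ gives a constant $c_0>0$ such that

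$$L(\hat S)\le L(S_0)-c_0\nu+C(\theta^2+nm).\tag{20}$$

*Step 3: no subspace near $S_0$ does as well.* For $A=I/\sqrt n$,

$$\ell(S_0,B)=\frac1{\sqrt{nT}}\sum_{a,a'}B[a,a']\operatorname{tr}(\hat E_aX_{a'}^\top),$$

where $\hat E_a=E_a(I-\Pi_a)$ for $a\le2$ and $\hat E_a=E_a$ otherwise. Every summand has mean zero:

- For $a\ne a'$, this follows from independence.
- For $a=a'\le2$, the summand vanishes.
- For $a=a'>2$, it is a sum of martingale differences.

The $L^2$ norm of $\ell(S_0,B)$ is at most $Cd\sqrt T\le Cn^3$, so restricting to $\mathcal G$ changes its mean by $O(1)$. Lemma 2(iv) gives $|\beta(S_0,B)|\le C$.

Let $S\in\mathfrak F$ satisfy $\delta(S,S_0)\le\eta$, and put $y=\|\mathsf U_S\Theta_1\|_F$. By Lemma 2(iii), $|\beta(S,B)|\le C(1+\eta\sqrt\nu)$. Arguing as in Appendix C.1, we obtain

$$|\langle G,\mathsf U_S\Theta\rangle|\le Cy(m+\eta\sqrt\nu)+C\theta\zeta,\qquad \|\mathsf U_S\Theta\|_T^2\ge cy^2-C\theta^2.$$

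Since $\Sigma=I$, the function $\mu$ is constant on $\mathfrak F$. Lemma 2 thus gives $Q_S\le Q_{S_0}+C(nm+\eta\nu)$. Substituting into (7) and minimizing over $y$,

$$L(S)\ge L(S_0)-C(\eta\nu+\theta^2+nm).$$

Choose $\eta$ and $c_1$ small and $C_*$ large. Comparison with (20) shows that $\delta(\hat S,S_0)>\eta$.

*Step 4: the error.* Put $\alpha_a=\|(I-P_{\hat S})J_{aa}\|_F$ for $a=1,2$. The spaces $\hat S$ and $S_0$ have equal dimension, so $\alpha_1+\alpha_2\ge\delta(\hat S,S_0)>\eta$.

By (14), $\|\mathsf U_{\hat S}\Theta_1\|_F\le C\sqrt\nu$. By (6), this gives $\alpha_1\le C\sqrt{\nu/(nT)}=Cn/T\to0$. Hence $\alpha_2\ge\eta/2$ for large $T$. Moreover, (3) gives

$$\|\mathsf U_{\hat S}\Theta_1\|\le C\|(\mathsf I-\mathsf P_{\hat S})\Theta_1\|_\flat\le C\sqrt T\alpha_1\le Cn/\sqrt T.$$

As in the proof of (16),

$$\|\mathsf U_{\hat S}J\|\ge c\langle\mathsf U_{\hat S}J,\hat{\mathsf H}J\rangle=c\|\mathsf U_{\hat S}J\|_T^2\ge c\alpha_2^2.$$

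Finally, $\|N_{\hat S}\|\le C\sqrt{nm}$. So (8) gives $\|\hat\Theta-\Theta\|\ge c\eta^2\theta-C\sqrt{nm}$. Since $\nu\ge C_*nm$ and $T/(nm)\to\infty$, part 3 follows for large $C_*$.

**Completion of the proof.** If the condition of part 2 holds, the middle term dominates $r_T(\omega)$. Otherwise that term is at most a constant multiple of the sum of the other two, and part 1 or part 3 applies. This gives the bound $c\min\{1,r_T(\omega)\}$.

So far the bounds hold with probability at least $0.9$. For fixed $d$ and $T$, the law of the sample is continuous in $\Phi$ in total variation. After halving $c$, the bounds therefore hold with probability at least $1/2$ for all sufficiently close models with the same K-rank. Such models satisfy Assumption 1, because the examples have $\|\Phi\|\le1/4$.

Identified models with nonsingular coefficient matrices are dense among them. A nonzero one-term model is identified. For two terms and $K\ge3$, generic factors are nonsingular and have Kruskal rank two in every mode. For two terms and $K=2$, one can perturb the orthonormal factors and the weights in the singular value form so that the factors are nonsingular and the weights are distinct. In both cases Proposition 1 of Li and Xiao (2021) applies. ∎

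### C.3 Proof of Corollary 1

Since $d_1d_2\le d$ and $d/T\to0$, the two stated conditions are equivalent to $r_T(\omega)\to0$ and $r_T(\omega)=O(\sqrt{d/T})$, respectively. Sufficiency follows from Theorem 1.

If the first condition fails, then $\min\{1,r_T(\omega)\}$ is bounded away from zero along a subsequence. If the second fails, then $\min\{1,r_T(\omega)\}/\sqrt{d/T}\to\infty$ along a subsequence. In either case Theorem 2 provides the required sequence of models. ∎
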